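\documentclass[aps,notitlepage,eqsecnum]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\Imat{\mathbbm{1}}
\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\tr{\mathrm{tr}\,}
\def\diag{\mathrm{diag}}
\def\sech{\mathrm{sech}}
\def\d{\mathrm{d}}
\def\Acal{\mathcal{A}}
\def\Ecal{\mathcal{E}}
\def\Ncal{\mathcal{N}}
\def\mmin{m_{\min}}
\def\bmin{b_{\min}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}

\begin{document}
\title{The smallest weight fluctuation of stochastic gradient descent in linear networks and a spectral gap at the interpolation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how small the stationary weight fluctuations of stochastic gradient descent (SGD) can be along a single direction of a linear network with $N$ weights and $P>N$ noisy samples. In its weakest direction, the gradient noise falls short of the Hessian approximation by a factor of order $(1-N/P)^2$. We prove that the weight covariance does not inherit this degeneracy. For Gaussian inputs with an arbitrary covariance, every direction carries a universal fraction of the variance predicted by the Hessian approximation, even at $P=N+1$. The gap is opened by the broken detailed balance of SGD, and it closes when the inputs are whitened. Both facts follow from one formula, which gives the smallest variance up to constant factors for every Hessian spectrum and every $P>N$, provided the data are rotationally invariant in sample space. We also show that the overall anisotropy is controlled by the largest number of Hessian eigenvalues within one octave. For rapidly decaying spectra, the weight fluctuations are therefore asymptotically isotropic even at the interpolation threshold.
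\end{abstract}

\maketitle

\section{Introduction}

\subsubsection{Motivation}

At a constant learning rate, stochastic gradient descent (SGD) on noisy data ends in a stationary state in which the weights fluctuate around a minimum of the loss. The simplest description of this state takes the covariance of the gradient noise to be proportional to the Hessian. It predicts isotropic fluctuations, with a variance $T$ that plays the role of a temperature \cite{jastrzebski,kunin}.

Gross, Raulf and R\"ath \cite{gross} examined this picture for a single-layer linear network whose sample number $P$ is only moderately larger than the number $N$ of weights. In this regime the noise covariance differs markedly from the Hessian, detailed balance is broken, and the weight covariance $M$ has a broad spectrum. They computed the extreme eigenvalues of $M$ numerically and found that the formula obtained by assuming detailed balance is adequate only for $P\gtrsim 2N$.

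Their setting suggests a question that, to our knowledge, has not been posed: \emph{does SGD freeze along some direction as $P$ approaches $N$?} There is good reason to expect that it does. Each sample contributes to the noise in proportion to its squared residual, and many residuals are small. When $P$ is close to $N$, some direction in weight space is almost orthogonal to all samples except those with small residuals, and this direction receives almost no noise. Such a direction would matter whenever the fluctuations of SGD are put to use, for example for approximate posterior sampling \cite{mandt}.

We show that the answer is no for Gaussian data, whatever their covariance, and yes for the same data after whitening. More generally, we determine the order of magnitude of the smallest eigenvalue of $M$ for every Hessian spectrum.

\subsubsection{Related work}

\textit{Stationary covariance of SGD.}
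The Ornstein-Uhlenbeck description of late-time SGD and its Lyapunov equation are standard \cite{mandt,jastrzebski}, as is the presence of stationary currents \cite{chaudhari,kunin}. For least squares, noise covariances and stationary fluctuations are computed in Refs.~\cite{ziyin,gross}, and invariant measures of the associated diffusions are studied in Ref.~\cite{schertzer}. For $P$ proportional to $N$, exact results describe the evolution of the loss \cite{paquette}. The loss is a trace of the covariance against the Hessian and is insensitive to a few small eigenvalues.

\textit{Comparison of noise and Hessian.}
The usual way to bound $M$ in all directions is to compare the noise covariance with a multiple of the Hessian \cite{jain}. Alignment estimates between these two matrices are proved in Refs.~\cite{wu,wang}. We will see that the best possible comparison of this kind gives a lower bound of order $(1-N/P)^2T$. For Gaussian data we improve this to order $T$, which at $P=N+1$ is a gain of order $P^2$.

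\textit{Lyapunov equations and random matrices.}
It is classical in control theory that a linear drift can spread a degenerate noise over all directions \cite{kalman}. Our problem is to quantify this effect uniformly in the dimension. Random Lyapunov equations have been analyzed with replicas in the reversible case \cite{ferreira}, in which the effect is absent. We use the known representation of the solution as a Schur product with a positive definite kernel \cite{bhatia}, and the majorization that follows from it \cite{bapat}. The proof of the lower bound combines small-ball estimates on a net, as in the study of least singular values \cite{litvak,rudelson}, with Gordon's theorem \cite{gordon}.

\subsubsection{Outline of the present work}

In Sec.~\ref{sec_model} we write $M$ as an average of rotated copies of the covariance predicted by detailed balance. Section~\ref{sec_min} contains the main result, Theorem~\ref{thm_main}, which states that the smallest eigenvalue of $M$ is of order $\eta^2T$. Here $\eta$ solves a scalar equation involving the logarithms of the Hessian eigenvalues. For Gaussian data $\eta$ is bounded below by a constant, which gives the gap (Theorem~\ref{thm_gap}). The central step is an inequality showing that only approximate eigenvectors of the Hessian can have a small variance. In Sec.~\ref{sec_octave} we determine when the whole spectrum of $M$ collapses onto $T$ (Theorem~\ref{thm_octave}). Auxiliary estimates are proved in the appendices.

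\section{Single-layer linear networks}
\label{sec_model}

In this section we define the model and separate the two ingredients of the weight covariance, namely the residuals and the Hessian spectrum. Throughout, $c$ and $\bar c$ denote small and large positive absolute constants, which may change from line to line. We write $a\asymp b$ for $cb\le a\le\bar cb$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms, and $\preceq$ is the order of symmetric matrices.

\subsection{Model}

The inputs $x^1,\dots,x^P\in\reals^N$ form the columns of a matrix $X$, and the vector of labels is $y=X^Tw_0+\epsilon$, with teacher weights $w_0$. We assume $P>N$ and set
\beq
\delta=1-N/P .
\eeq
The label noise $\epsilon$ is independent of $X$ and has i.i.d.\ centered Gaussian entries of positive variance. Our only assumption on the inputs is the following.

\medskip
\noindent\textit{Invariance assumption.} The matrix $X$ has rank $N$ almost surely, and $XO$ has the same law as $X$ for every orthogonal $P\times P$ matrix $O$.
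\medskip

This holds for independent inputs $x^\mu\sim\Ncal(0,\Sigma)$ with any positive definite $\Sigma$, and in particular for the data of Ref.~\cite{gross}. It is preserved by any preprocessing $X\to f(H)X$ with $f>0$, where $H=XX^T/P$. Whitening is one example. The teacher may depend on $X$, since it drops out of the residuals.

The loss $L(w)=|X^Tw-y|^2/(2P)$ has the Hessian $H$ and a unique minimizer $w^*$. We denote the residual vector by $r=X^Tw^*-y$ and the final loss by $L^*=|r|^2/(2P)$. For mini-batches of size $S$, drawn with replacement, the covariance of the gradient noise at $w^*$ is
\beq
C=\frac{1}{SP}\sum_{\mu=1}^P r_\mu^2\,x^\mu x^{\mu,T}.
\eeq
In the Langevin description with learning rate $\lambda$, the stationary weight covariance solves \cite{gross}
\beq
HM+MH=\lambda C .
\label{eq_lyap}
\eeq
Replacing every $r_\mu^2$ by the average $2L^*$ gives the Hessian approximation $M=T\Imat$, with
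\beq
T=\lambda L^*/S .
\eeq
We measure all variances in units of $T$. The stationary covariance of the discrete algorithm is at least $M$ at every learning rate for which it exists (Appendix~\ref{app_discrete}). All lower bounds on variances below therefore apply to SGD itself.

\subsection{Steady-state covariance}

Write $H=VDV^T$ with $D=\diag(\omega_i)$, where $V$ is chosen as a function of $H$. Then $X=\sqrt P\,VD^{1/2}U^T$, and $U\in\reals^{P\times N}$ has orthonormal columns. We define
\beq
s_i=\log\omega_i,\qquad k_\mu=\frac{Pr_\mu^2}{|r|^2},\qquad K=\diag(k_\mu),\qquad B=U^TKU .
\eeq
In the eigenbasis of $H$ the noise covariance is $(2L^*/S)D^{1/2}BD^{1/2}$. The smallest eigenvalue $\bmin$ of $B$ is thus the best constant in the comparison $C\succeq\bmin(2L^*/S)H$. Moreover, the detailed-balance formula $\frac\lambda2H^{-1}C$ of Ref.~\cite{gross} has the same eigenvalues as $TB$.

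Solving Eq.~\eqref{eq_lyap} entry by entry gives
\beq
\hat M\equiv\frac{V^TMV}{T}=B\circ G,\qquad G_{ij}=\frac{2\sqrt{\omega_i\omega_j}}{\omega_i+\omega_j}=\sech\frac{s_i-s_j}{2},
\label{eq_schur}
\eeq
where $\circ$ is the entrywise product. The Fourier transform of the hyperbolic secant turns this into \cite{bhatia}
\beq
B\circ G=\int_{-\infty}^\infty \d\theta\;\sech(\pi\theta)\,D^{\mathrm{i}\theta}BD^{-\mathrm{i}\theta},\qquad \int_{-\infty}^\infty\d\theta\;\sech(\pi\theta)=1 .
\label{eq_average}
\eeq
The same formula holds with any matrix in place of $B$. Hence $G$ is positive semidefinite, and the map $Y\mapsto Y\circ G$ preserves the order $\preceq$, fixes $\Imat$, and does not increase the operator norm. In particular, the smallest eigenvalue $\mmin$ of $\hat M$ satisfies
\beq
\mmin\ge\bmin\ge\min_\mu k_\mu .
\label{eq_trivial}
\eeq

Equation~\eqref{eq_average} also shows that the spectrum of $\hat M$ is majorized by that of $B$ \cite{bapat}. Detailed balance holds when $C$ commutes with $H$, and then $\hat M=B$. Anisotropy and broken detailed balance thus have a common origin in the unequal residuals, but at a given $B$ the breaking of detailed balance can only reduce the anisotropy. Our task is to find the size of this reduction.

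\subsection{Statistics of the residuals}

From now on, probabilities and expectations are conditional on $H$, unless the law of $H$ is explicitly considered. The substitution $(X,\epsilon)\to(XO,O^T\epsilon)$ preserves the joint law and $H$, and it maps $(U,r)$ to $(O^TU,O^Tr)$. Since $U^Tr=0$, the columns of $U$ together with $r/|r|$ form a uniformly distributed orthonormal frame. This has three consequences.

First, the law of $B$ does not depend on $H$, and it is invariant under conjugation by orthogonal matrices.

Second, we may write $k_\mu=Pg_\mu^2/|g|^2$ with a standard Gaussian vector $g\in\reals^P$, and the $k_\mu$ are independent of $|g|$. We denote their increasing rearrangement by $k_{(1)}\le\dots\le k_{(P)}$.

Third, given $r$, the matrix $U$ is a uniform frame in the hyperplane $r^\perp$, of dimension
\beq
n=P-1\ge N .
\eeq
Let $\tilde k_1\le\dots\le\tilde k_n$ be the eigenvalues of the compression of $K$ to $r^\perp$. By interlacing, $k_{(j)}\le\tilde k_j\le k_{(j+1)}$. In an eigenbasis of this compression,
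\beq
B=U^T\tilde KU,\qquad\tilde K=\diag(\tilde k_j),
\label{eq_reduced}
\eeq
where $U$ is now a uniform $n\times N$ frame independent of $\tilde K$. The mean eigenvalue is
\beq
\bar k=\frac{\tr\tilde K}{n}=\frac{P-P^{-1}\sum_\mu k_\mu^2}{P-1}\le1 .
\label{eq_kbar}
\eeq
For lower bounds we truncate the large residuals and set
\beq
K_0=\diag\big(\min\{1,\tilde k_j\}\big),\qquad B_0=U^TK_0U .
\eeq
Then $B_0\preceq B$ and $B_0\preceq\Imat$. The following estimates are proved in Appendix~\ref{app_resid}.

\begin{lemma}\label{lem_resid}
(a) With probability at least $1-\bar ce^{-cP}$, one has $\det K_0\ge e^{-\bar cn}$.

(b) For $0<\tau\le1$, with probability at least $1-e^{-cP}-e^{-\sqrt\tau P}$, one has $\tau\,\tr(K_0+\tau)^{-1}\le14\sqrt\tau P$.

(c) For $1\le j\le P$, one has $\E k_{(j)}\le\pi j^2/(P-j+1)^2$.
\end{lemma}

We also use an elementary comparison between the sphere and the Gaussian measure. Let $\xi$ be uniform on the unit sphere of $\reals^p$, let $z\in\reals^p$ be standard Gaussian, and let $Y$ be symmetric. We can write $z=|z|\xi$, with $|z|$ independent of $\xi$ and $\E|z|^2=p$. Jensen's inequality in $|z|^2$ then gives
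\beq
\E\,e^{-\xi^TY\xi}\le\E\,e^{-z^TYz/p}=\det(\Imat+2Y/p)^{-1/2},\qquad\text{if }\ \Imat+2Y/p\succ0 .
\label{eq_sphere}
\eeq

\section{The smallest weight fluctuation}
\label{sec_min}

We first state the result for an arbitrary Hessian spectrum and apply it to Gaussian and whitened data. We then prove the upper bound, the dispersion inequality, and the lower bound.

\subsection{Main result}

Define $\eta$ by the equation
\beq
\eta=\delta+\frac1P\min_{a\in\reals}\sum_{i=1}^N\min\Big\{1,\frac{(s_i-a)^2}{\eta}\Big\}.
\label{eq_eta}
\eeq
The right-hand side is continuous and nonincreasing in $\eta$, and it takes values in $[\delta,1]$. There is therefore a unique solution, which lies in $[\delta,1]$ and satisfies $\eta P\ge1$. It is small only if nearly $P$ eigenvalues of the Hessian are nearly equal.

\begin{theorem}\label{thm_main}
Under the invariance assumption, for all $P>N\ge1$, every Hessian $H$, and $0<\tau\le c$,
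\beq
\E\,\mmin\le24\,\eta^2,\qquad\Prob\big(\mmin\le\tau\eta^2\big)\le\bar c\,\min\big\{\tau^{1/3},\,e^{-c\eta P}\big\}.
\label{eq_main}
\eeq
\end{theorem}

With any prescribed probability less than one, the smallest eigenvalue of $M$ thus equals $\eta^2T$ up to factors that depend on that probability alone.

\subsection{Gaussian and whitened data}

For whitened inputs all $s_i$ are equal. Then $\eta=\delta$ and $\hat M=B$, so that $\mmin$ is of order $\delta^2$. Since the law of $B$ does not depend on $H$, it follows that $\bmin$ is of order $\delta^2$ for \emph{all} data satisfying our assumption. This is the degeneracy of the noise described in the Introduction.

Without preprocessing, the Hessian of Gaussian data cannot be nearly degenerate when $P$ is close to $N$. The following statement is proved in Appendix~\ref{app_gauss}.

\begin{lemma}\label{lem_spread}
Let the $x^\mu\sim\Ncal(0,\Sigma)$ be independent, with any $\Sigma\succ0$, and let $\delta<1/100$. With probability at least $1-2e^{-P/200}$, for every $a\in\reals$ at least $P/100$ of the $s_i$ satisfy $|s_i-a|\ge0.47$.
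\end{lemma}

On this event, the right-hand side of Eq.~\eqref{eq_eta} evaluated at $1/100$ is at least $1/100$, and hence $\eta\ge1/100$. If $\delta\ge1/100$, the same bound holds trivially. Theorem~\ref{thm_main} and Appendix~\ref{app_discrete} now give the answer to our question.

\begin{theorem}\label{thm_gap}
Let the $x^\mu\sim\Ncal(0,\Sigma)$ be independent, with any $\Sigma\succ0$ and any $P>N$. With probability at least $1-\bar ce^{-cP}$ over the data,
\beq
M\succeq c\,\frac{\lambda L^*}{S}\,\Imat .
\eeq
On the same event, this bound holds for the covariance of every stationary law of discrete SGD with finite second moments, at any learning rate and batch size.
\end{theorem}

The temperature $T$ itself becomes small near the threshold, because the final loss does. The theorem says that no direction freezes faster than the typical one.

Partial whitening interpolates between the two cases. The preprocessing $X\to H^{(\kappa-1)/2}X$, with $0\le\kappa\le1$, multiplies all $s_i$ by $\kappa$. Let $\sigma_s^2$ be the empirical variance of the $s_i$ before preprocessing. Equation~\eqref{eq_eta} gives $\eta^2\le\delta\eta+\kappa^2\sigma_s^2$, while Lemma~\ref{lem_spread} gives $\eta\ge\kappa/100$ for Gaussian data. With the probability stated there,
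\beq
\max\{\delta,\kappa/100\}\le\eta\le\delta+\kappa\sigma_s .
\eeq
These cases are collected in Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
inputs & detailed-balance formula & solution of Eq.~\eqref{eq_lyap}\\ \hline
Gaussian, arbitrary covariance & $\delta^2$ & $1$\\ \hline
partially whitened, $\sigma_s\le\bar c$ & $\delta^2$ & $\delta^2+\kappa^2$\\ \hline
whitened & $\delta^2$ & $\delta^2$\\ \hline
\end{tabular}
\caption{Order of magnitude of the smallest stationary variance, in units of $T=\lambda L^*/S$, with $\delta=1-N/P$.}
\label{tab}
\end{table}

\subsection{Upper bound}

For $v\in\reals^N$ we define
\beq
\rho_v=\diag(v)\,G\,\diag(v),\qquad\text{so that}\qquad v^T(Y\circ G)v=\tr(Y\rho_v)
\label{eq_rho}
\eeq
for every symmetric $Y$. The matrix $\rho_v$ is positive semidefinite and has trace $|v|^2$.

If $\eta>1/4$, then $\E\mmin\le\E B_{11}=\E\bar k\le1\le16\eta^2$. Suppose therefore that $\eta\le1/4$. Let $a$ attain the minimum in Eq.~\eqref{eq_eta}, and put $W=\{i:(s_i-a)^2<\eta\}$ and $m=|W|$. The equation for $\eta$ reads $P-m+\eta^{-1}\sum_{i\in W}(s_i-a)^2=\eta P$. It follows that
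\beq
P-m\le\eta P,\qquad m\ge3P/4,\qquad\sum_{i\in W}(s_i-a)^2\le\eta^2P .
\eeq
In particular $m\ge2$.

Let $B_W$ be the principal submatrix of $B$ on $W$. By orthogonal invariance, we may take its eigenvectors to be uniformly distributed and independent of its eigenvalues. Denote by $b_1$ its smallest eigenvalue, by $v$ the corresponding unit eigenvector, and by $\bar b$ the mean of the other eigenvalues. Given $v$ and the eigenvalues, the expectation of $B_W$ is $b_1vv^T+\bar b(\Imat-vv^T)$. We use $v$ as a trial vector. Since $v^T\rho_vv=\sum_{ij}v_i^2v_j^2G_{ij}$ lies in $[0,1]$,
\beq
\E\,\mmin\le\E\,\tr(B_W\rho_v)\le\E b_1+\E\Big[\bar b\sum_{i,j\in W}v_i^2v_j^2(1-G_{ij})\Big].
\eeq
The matrix $B_W$ is a compression of $K$ to $m$ dimensions, so $b_1\le k_{(P-m+1)}$. As $P-m+1\le2\eta P$, Lemma~\ref{lem_resid}(c) gives $\E b_1\le\pi(8\eta/3)^2<23\eta^2$.

For the second term we use $\bar b\le P/(m-1)\le8/3$, the inequality $1-G_{ij}\le(s_i-s_j)^2/8$, and $\E v_i^2v_j^2\le m^{-2}$ for $i\ne j$. This bounds it by
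\beq
\frac83\cdot\frac{1}{8m^2}\cdot2m\sum_{i\in W}(s_i-a)^2\le\frac89\eta^2 .
\eeq
The first inequality in Eq.~\eqref{eq_main} follows.

\subsection{The dispersion inequality}

A vector that is spread over different curvatures changes its direction as it relaxes. Its variance can then be small only if the noise is weak along at least two orthogonal directions. We show that there are too few unit vectors for this to happen by chance.

\begin{proposition}\label{prop_disp}
With probability at least $1-\bar ce^{-cP}$, for every unit vector $v$ there is an $a\in\reals$ such that
\beq
v^TB_0v+\sum_iv_i^2\min\{1,(s_i-a)^2\}\le\bar c\;v^T\hat Mv .
\label{eq_disp}
\eeq
\end{proposition}

\begin{proof}
For $N=1$ take $a=s_1$. Assume $N\ge2$, so that $n\ge2$, and condition on $r$ in the event of Lemma~\ref{lem_resid}(a). Define
\beq
F(v)^2=v^T(B_0\circ G)v=\tr(K_0U\rho_vU^T),\qquad d(v)=\tr\rho_v-\|\rho_v\| .
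\eeq
We have $F(v)^2\le v^T\hat Mv$. The function $F$ is a seminorm with $F(v)\le|v|$, and is therefore $1$-Lipschitz. The function $\sqrt d$ is also $1$-Lipschitz. Indeed, it is the Frobenius distance from $\diag(v)G^{1/2}$ to the matrices of rank at most one, and $v\mapsto\diag(v)G^{1/2}$ is a linear isometry.

\textit{Step 1: a fixed vector.}
Let $|v|=1$ and $d(v)\ge\beta$, with $0<\beta\le1/2$. The spectrum of $\rho_v$ is then majorized by $(1-\beta,\beta,0,\dots,0)$. Hence $\rho_v$ is a convex combination of orthogonal conjugates of the diagonal matrix with these entries \cite{horn}. Let $u_1,u_2$ be the first two columns of $U$. Convexity of the exponential and the invariance of $U$ under right multiplication give, for $t>0$,
\beq
\E\,e^{-tF(v)^2}\le\E\exp\big[-t(1-\beta)\,u_1^TK_0u_1-t\beta\,u_2^TK_0u_2\big].
\eeq
Given $u_1$, the vector $u_2$ is uniform on the unit sphere of $u_1^\perp$. The compression of $K_0$ to $u_1^\perp$ has determinant at least $\det K_0$, by interlacing and because $K_0\preceq\Imat$. We apply Eq.~\eqref{eq_sphere} first to $u_2$ and then to $u_1$, with $t=n/\tau$ and $\tau>0$. Markov's inequality yields
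\beq
\Prob\big(F(v)^2\le6\tau\big)\le\frac{e^{6n}}{\det K_0}\;\tau^{n/2}\Big(\frac{\tau}{2\beta}\Big)^{(n-1)/2}.
\label{eq_smallball}
\eeq

\textit{Step 2: all vectors.}
We claim that, for a sufficiently large absolute constant $\Lambda\ge4$, with conditional probability at least $1-e^{-n}$,
\beq
d(v)\le\Lambda F(v)^2\qquad\text{for all unit vectors }v.
\label{eq_dF}
\eeq
Suppose that $v$ violates this inequality. Since $0<d(v)\le1$, there is a power of two $\tau\le1/\Lambda$ with $\Lambda\tau\le d(v)<2\Lambda\tau$, and then $F(v)^2<2\tau$.

Comparing the volume of a spherical shell with that of disjoint small balls shows that the unit sphere has a $\sqrt\tau$-net with at most $2N(1+2/\sqrt\tau)^{N-1}$ points \cite{rudelson}. This number is at most $2n(3/\sqrt\tau)^{n-1}$. Fix such a net for each $\tau$. By the two Lipschitz bounds, the net point $v'$ closest to $v$ satisfies
\beq
F(v')^2\le6\tau,\qquad d(v')\ge\Lambda\tau/4 .
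\eeq
The second condition is deterministic. By Eq.~\eqref{eq_smallball} with $\beta=\Lambda\tau/4$, the probability that some net point satisfies both conditions is at most
\beq
2n\Big(\frac{3}{\sqrt\tau}\Big)^{n-1}\,\frac{e^{6n}}{\det K_0}\,\tau^{n/2}\Big(\frac2\Lambda\Big)^{(n-1)/2}\le\bar c^{\,n}\Lambda^{-(n-1)/2}\sqrt\tau .
\eeq
The right-hand side is summable over the powers of two $\tau\le1$. Because $(n-1)/2\ge n/4$, the sum is at most $e^{-n}$ for large $\Lambda$. This proves the claim.

\textit{Step 3: choice of $a$.}
Given a unit vector $v$, choose $j$ to maximize $\sum_iv_i^2G_{ij}^2$, and put $a=s_j$ and $f_i=G_{ij}$. Then
\beq
\|\rho_v\|^2\le\tr\rho_v^2=\sum_{i,l}v_i^2v_l^2G_{il}^2\le\sum_iv_i^2f_i^2,\qquad\text{and hence}\qquad\sum_iv_i^2(1-f_i^2)\le2d(v).
\label{eq_f}
\eeq
Since $1-f_i^2=\tanh^2[(s_i-a)/2]\ge\frac15\min\{1,(s_i-a)^2\}$, the sum in Eq.~\eqref{eq_disp} is at most $10d(v)$.

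Next, $G-ff^T$ is positive semidefinite, being the Schur complement of the entry $G_{jj}=1$. The Schur product theorem \cite{horn} gives $F(v)\ge|B_0^{1/2}(f\circ v)|$. Using $B_0\preceq\Imat$, $(1-f_i)^2\le1-f_i^2$ and Eq.~\eqref{eq_f}, we obtain
\beq
|B_0^{1/2}v|\le F(v)+|v-f\circ v|\le F(v)+\sqrt{2d(v)} .
\eeq
The left-hand side of Eq.~\eqref{eq_disp} is therefore at most $2F(v)^2+14d(v)$. Equation~\eqref{eq_dF} completes the proof.
\end{proof}

\subsection{Lower bound}

It remains to show that the two terms on the left of Eq.~\eqref{eq_disp} cannot both be much smaller than $\eta^2$. We use two standard facts about a $q\times p$ matrix $Z$ with independent standard Gaussian entries. For $t\ge0$ \cite{davidson},
\beq
\Prob\big(\|Z\|\ge\sqrt p+\sqrt q+t\big)\le e^{-t^2/2},\qquad\Prob\big(\sigma_{\min}(Z)\le\sqrt p-\sqrt q-t\big)\le e^{-t^2/2},
\label{eq_DS}
\eeq
where the second bound, on the smallest singular value, requires $q\le p$. Furthermore, let $\Ecal$ be a closed subset of the unit sphere of $\reals^p$, and let $w(\Ecal)=\E\sup_{u\in\Ecal}z^Tu$ be its Gaussian width. Gordon's theorem \cite{gordon} and Gaussian concentration give
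\beq
\Prob\Big(\min_{u\in\Ecal}|Zu|\le\tfrac34\sqrt q-w(\Ecal)-t\Big)\le e^{-t^2/2}.
\label{eq_gordon}
\eeq
Here we have used that a standard Gaussian vector in $\reals^q$ has mean length at least $\frac34\sqrt q$.

We first prove that $\mmin\ge c\eta^2$ with probability at least $1-\bar ce^{-c\eta P}$. By adjusting $\bar c$, we may assume $\eta P\ge8$. Put $q=\lfloor\eta P/2\rfloor-1$, so that $\eta P/4\le q\le n$.

\textit{Step 1: removing the dependence on $a$.}
For $b\in\reals$ define
\beq
\Delta_i^\pm=\min\big\{1,(s_i-b)_\pm^2/\eta\big\},\qquad i=1,\dots,N,
\eeq
where $(\cdot)_\pm$ are the positive and negative parts. By continuity, we can choose $b$ such that $\sum_i\Delta_i^+=\sum_i\Delta_i^-$. Equation~\eqref{eq_eta} implies $P-N+2\sum_i\Delta_i^\pm\ge\eta P$. Append $n-N$ entries equal to one, and let $\Delta^\pm$ be the resulting $n\times n$ diagonal matrices. They satisfy
\beq
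0\preceq\Delta^\pm\preceq\Imat,\qquad\tr\Delta^\pm\ge\eta P/2-1\ge q .
\eeq
For every $a\le b$ and every $i\le N$ we have $\min\{1,(s_i-a)^2\}\ge\eta\Delta_i^+$. For $a\ge b$ the same holds with $\Delta_i^-$. Complete $U$ to a uniformly distributed orthogonal $n\times n$ matrix $O$, independent of $r$. With $u=Uv$ we obtain, for all $a$,
\beq
\sum_iv_i^2\min\{1,(s_i-a)^2\}\ge\eta\,\min_\pm\,u^TO\Delta^\pm O^Tu .
\label{eq_pm}
\eeq

\textit{Step 2: the set of weak-noise directions is small.}
Set $\tau_0=10^{-8}\eta^2$ and
\beq
\Ecal=\{u\in\reals^n:\ |u|=1,\ u^TK_0u\le\tau_0\}.
\eeq
If this set is empty, we proceed directly to Step 4. It is contained in the ellipsoid $u^T(K_0+\tau_0)u\le2\tau_0$. On the event of Lemma~\ref{lem_resid}(b), on which we now condition,
\beq
w(\Ecal)^2\le2\tau_0\,\tr(K_0+\tau_0)^{-1}\le28\cdot10^{-4}\,\eta P\le q/64 .
\eeq

\textit{Step 3: random projections of this set.}
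Let $\Pi$ be a coordinate projection of rank $q$. Then $O\Pi O^T$ has the law of the projection onto the row space of a $q\times n$ Gaussian matrix $Z$. The projection of $u$ onto that space has length at least $|Zu|/\|Z\|$. We apply Eq.~\eqref{eq_gordon} with $t=\sqrt q/8$ and Eq.~\eqref{eq_DS} with $t=\sqrt n$. Except with probability $p_0=e^{-q/128}+e^{-n/2}$,
\beq
\min_{u\in\Ecal}u^TO\Pi O^Tu\ge\frac{q/4}{9n}\ge\frac{\eta}{144}.
\label{eq_proj}
\eeq
A vector in $[0,1]^n$ with coordinate sum at least $q$ dominates a convex combination of indicator vectors of $q$-element sets. Each $\Delta^\pm$ therefore dominates a fixed convex combination of such projections $\Pi$. By Markov's inequality, the projections for which Eq.~\eqref{eq_proj} fails have total weight at most $1/2$, except with probability $2p_0$. Consequently, except with probability $4p_0$,
\beq
\min_\pm\,\min_{u\in\Ecal}u^TO\Delta^\pm O^Tu\ge\eta/288 .
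\label{eq_cone}
\eeq

\textit{Step 4: conclusion.}
Let $v$ be any unit vector. If $Uv\notin\Ecal$, the first term in Eq.~\eqref{eq_disp} exceeds $10^{-8}\eta^2$. If $Uv\in\Ecal$, Eqs.~\eqref{eq_pm} and \eqref{eq_cone} show that the second term is at least $\eta^2/288$. Proposition~\ref{prop_disp} gives $\mmin\ge c\eta^2$, and the exceptional events have total probability at most $\bar ce^{-c\eta P}$.

It remains to prove the bound $\bar c\tau^{1/3}$ in Eq.~\eqref{eq_main}. If $\eta P>\tau^{-1/6}$, it follows from the exponential bound. Otherwise we use Eq.~\eqref{eq_trivial}. Since $k_\mu/P$ has a beta distribution with parameters $1/2$ and $(P-1)/2$, we have $\Prob(k_\mu\le x)\le\bar c\sqrt x$. Thus $\Prob(\mmin\le\tau\eta^2)\le\bar c\,\eta P\sqrt\tau\le\bar c\,\tau^{1/3}$. This completes the proof of Theorem~\ref{thm_main}. \qed

\section{Anisotropy and the number of eigenvalues per octave}
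\label{sec_octave}

We now ask when the averaging in Eq.~\eqref{eq_average} is strong enough to restore isotropy altogether. The kernel $G$ couples two modes appreciably only when their curvatures are comparable. This suggests that the relevant dimension is
\beq
\nu=\max_{\omega>0}\#\{i:\ \omega\le\omega_i\le2\omega\},
\eeq
the largest number of Hessian eigenvalues in one octave. We measure the anisotropy by $\Acal=(\E\|\hat M-\Imat\|^2)^{1/2}$.

\begin{theorem}\label{thm_octave}
Under the invariance assumption, for $P>N$, $P\ge\bar c$, and every Hessian $H$,
\beq
c\left(\sqrt{\frac\nu P}+\frac{\nu\log P}{P}\right)\le\Acal\le\bar c\left(\sqrt{\frac{\nu+\log N}{P}}+\frac{\nu\log P}{P}\right).
\label{eq_octave}
\eeq
In particular, as $P\to\infty$, the anisotropy $\Acal$ tends to zero if and only if $\nu\log P/P\to0$.
\end{theorem}

The proof is given in Appendix~\ref{app_octave}. The detailed-balance formula corresponds to $G_{ij}=1$, and hence to $\nu=N$. It predicts that isotropy requires $P/\log P\gg N$.

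As an example, take Gaussian data whose covariance has the eigenvalues $\sigma_j=\exp(-j^\gamma)$, with a fixed $0<\gamma\le1$. Write $X=\Sigma^{1/2}Z$. By the min-max principle, $P\omega_j/\sigma_j$ lies between $\sigma_{\min}(Z)^2$ and $\|Z\|^2$ when both spectra are in decreasing order. With probability tending to one, $\|Z\|\le3\sqrt P$ and $\sigma_{\min}(Z)\ge1/P$. The latter follows from the bound $\Prob(\sigma_{\min}\le t/\sqrt N)\le\bar ct$ for a square Gaussian matrix \cite{sankar}, applied to an $N\times N$ block of $Z$.

On this event, one octave of $H$ corresponds to an interval of length $O(\log P)$ for $j^\gamma$. Hence $\nu=O(N^{1-\gamma}\log P)$, and $\|M/T-\Imat\|\to0$ in probability, uniformly in $N<P$. At $P=N+1$ the Hessian approximation of the \emph{noise} is then wrong by a factor of order $P^2$ in some direction, while its prediction for the \emph{weights} is asymptotically exact in every direction.

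\section{Summary and Outlook}

We have studied the extreme eigenvalues of the stationary weight covariance of a single-layer linear network trained on a finite set of noisy samples. Our results are as follows.
\begin{enumerate}
\item The smallest variance is of order $\eta^2\lambda L^*/S$, where $\eta$ solves Eq.~\eqref{eq_eta}. This holds for every Hessian spectrum and every $P>N$.
\item For Gaussian inputs with any covariance, the smallest variance is at least a universal fraction of $\lambda L^*/S$, except with exponentially small probability. This bound also holds for discrete SGD at a finite learning rate.
\item The gap relies on broken detailed balance. Whitening the inputs restores detailed balance and reduces the smallest variance by a factor of order $(1-N/P)^2$.
\item Isotropy is governed by the number of Hessian eigenvalues per octave, which can be much smaller than the number of weights.
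\end{enumerate}

The constants in our lower bounds are far from optimal. We have not determined the limiting value of $\mmin$ for white Gaussian data as $P/N\to1$. The upper bounds concern the Lyapunov equation, and hence the limit of small learning rate. The proofs use rotational invariance in sample space to decouple the residuals from the Hessian spectrum. We expect the gap to persist for inputs with independent non-Gaussian entries, but this remains open. It would also be interesting to find the analogue of Eq.~\eqref{eq_eta} for the two-layer networks of Ref.~\cite{gross}, in which the relaxation rates depend on the weights as well as on the data.

\appendix

\section{Discrete SGD}
\label{app_discrete}

Let $H_{\mathcal B}$ and $\xi_{\mathcal B}$ be the averages of $x^\mu x^{\mu,T}$ and $r_\mu x^\mu$ over a mini-batch $\mathcal B$. Their means are $H$ and $0$, and $\xi_{\mathcal B}$ has covariance $C$. One step of SGD maps the deviation $\delta w=w-w^*$ to
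\beq
(\Imat-\lambda H)\,\delta w-\lambda(H_{\mathcal B}-H)\,\delta w-\lambda\xi_{\mathcal B}.
\eeq
Consider a stationary law with finite second moments and covariance $M'$. Its mean obeys $H\,\E\delta w=0$ and therefore vanishes. The batch is independent of $\delta w$, so all cross terms have mean zero, and
\beq
HM'+M'H=\lambda C+\lambda R,\qquad R=HM'H+\E\big[(H_{\mathcal B}-H)M'(H_{\mathcal B}-H)\big]\succeq0 .
\eeq
Subtracting Eq.~\eqref{eq_lyap} gives $M'-M=\lambda\int_0^\infty\d t\,e^{-tH}Re^{-tH}\succeq0$. For fixed data, the same identity shows that $M'=M+O(\lambda^2)$.

\section{Estimates for the residuals}
\label{app_resid}

We prove Lemma~\ref{lem_resid}. The event $|g|^2\le4P$ has probability at least $1-e^{-cP}$. On this event, interlacing shows that the diagonal entries of $K_0$ dominate the $n$ smallest of the numbers $h_\mu=\frac14\min\{1,g_\mu^2\}$.

(a) We have $\det K_0\ge\prod_{\mu=1}^Ph_\mu$. The $h_\mu$ are independent, and $\E h_\mu^{-1/4}$ is a finite constant. Markov's inequality applied to $\prod_\mu h_\mu^{-1/4}$ gives $\prod_\mu h_\mu\ge e^{-\bar cP}$ except with probability $e^{-P}$.

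(b) The trace in question is at most $\sum_\mu Y_\mu$, where the variables $Y_\mu=\tau/(\tau+h_\mu)$ are independent and lie in $[0,1]$. They satisfy
\beq
\E Y_\mu\le4\tau+\frac1{\sqrt{2\pi}}\int\frac{\tau\,\d x}{\tau+x^2/4}=4\tau+\sqrt{2\pi\tau}\le7\sqrt\tau .
\eeq
Therefore $\E e^{Y_\mu}\le\exp[(e-1)\E Y_\mu]\le e^{13\sqrt\tau}$. By Markov's inequality, the sum exceeds $14\sqrt\tau P$ with probability at most $e^{-\sqrt\tau P}$.

(c) Because $k_{(j)}$ is independent of $|g|$, its mean equals that of the $j$th smallest $g_\mu^2$. The hazard rate of $|g_\mu|$ increases from the initial value $\sqrt{2/\pi}$. Thus $|g_\mu|$ is stochastically dominated by $\sqrt{\pi/2}$ times a standard exponential variable. The $j$th smallest of $P$ independent standard exponentials has the law of $\sum_{l=0}^{j-1}e_l/(P-l)$, with standard exponentials $e_l$. The $L^2$ norm of this sum is at most $\sqrt2\,j/(P-j+1)$, which gives the claim. \qed

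\section{Spread of the Gaussian Hessian}
\label{app_gauss}

We prove Lemma~\ref{lem_spread}. Take $\Sigma=\diag(\sigma_i)$ and $X=\Sigma^{1/2}Z$, with the $\sigma_i$ and the $\omega_i$ in decreasing order. Since $\delta<1/100$, we have $P>100$. Thus $j=\lceil P/100\rceil$ satisfies $j\le P/50$.

On the span of the first $j$ coordinates, $v^THv\ge\sigma_j\,\sigma_{\min}(Z_1)^2|v|^2/P$, where $Z_1$ consists of the first $j$ rows of $Z$. By Eq.~\eqref{eq_DS} with $t=\sqrt P/10$ and the min-max principle, except with probability $e^{-P/200}$,
\beq
\omega_j\ge\big(1-\sqrt{0.02}-0.1\big)^2\sigma_j\ge0.57\,\sigma_j .
\eeq

The span of the coordinates $j,\dots,N$ has dimension $N-j+1$. It contains a $j$-dimensional subspace $\mathcal W$ orthogonal to the first $N-2j+1$ columns of $Z$, and we choose $\mathcal W$ as a function of these columns. The remaining columns are independent of $\mathcal W$, and their number is $P-N+2j-1\le0.05P$. By Eq.~\eqref{eq_DS}, except with probability $e^{-P/200}$, all $w\in\mathcal W$ satisfy
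\beq
|Z^Tw|^2\le\big(\sqrt{0.05}+\sqrt{0.02}+0.1\big)^2P|w|^2\le0.22\,P|w|^2 .
\eeq
For $v=\Sigma^{-1/2}w$ we have $|w|^2\le\sigma_j|v|^2$. The min-max principle now gives $\omega_{N-j+1}\le0.22\,\sigma_j$.

The $j$ largest and the $j$ smallest of the $s_i$ are therefore separated by at least $\log(0.57/0.22)>0.94$. Every $a$ is at distance at least $0.47$ from one of these two groups. \qed

\section{Bounds on the anisotropy}
\label{app_octave}

We prove Theorem~\ref{thm_octave}. In the representation \eqref{eq_reduced}, put $A=\tilde K-\bar k\Imat$ and $B'=U^TAU$. Then $\tr A=0$ and $\hat M-\bar k\Imat=B'\circ G$.

We first collect some moments. Write $k_{\max}=k_{(P)}$. The Gaussian representation of the $k_\mu$ gives $\E k_\mu^2=3P/(P+2)$, $\E k_\mu^3\le15$, and $\E k_{\max}^2\le\E\max_\mu g_\mu^4\le\bar c\log^2P$. From Eq.~\eqref{eq_kbar} we obtain
\beq
0\le1-\bar k\le\frac{k_{\max}}{n},\qquad\E(1-\bar k)=\frac2{P+2}.
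\label{eq_mean}
\eeq
Moreover, $\|A\|\le k_{\max}$ and $\|A\|_F^2=\sum_\mu k_\mu^2-\frac2P\sum_\mu k_\mu^3+(\frac1P\sum_\mu k_\mu^2)^2-n\bar k^2$. Thus
\beq
2P-36\le\E\|A\|_F^2\le3P .
\label{eq_frob}
\eeq

\textit{Upper bound.}
Split the indices into the sets $I_p=\{i:2^p\le\omega_i<2^{p+1}\}$, each of which has at most $\nu$ elements. Denote the corresponding blocks of a matrix $Y$ by $Y_{pq}$. By Eq.~\eqref{eq_average}, $\|(B'\circ G)_{pq}\|\le\|B'_{pq}\|$ for all $p,q$.

For $q\ge p+2$, $i\in I_p$ and $j\in I_q$, the ratio $\omega_i/\omega_j$ is at most $x=2^{p+1-q}\le1/2$, and
\beq
G_{ij}=2\sum_{l\ge0}(-1)^l(\omega_i/\omega_j)^{l+1/2}.
\eeq
Entrywise multiplication by $(\omega_i/\omega_j)^{l+1/2}$ amounts to multiplication by two diagonal matrices, whose norms have product at most $x^{l+1/2}$. Summing over $l$ and including the case $|p-q|\le1$, we find $\|(B'\circ G)_{pq}\|\le6\cdot2^{-|p-q|/2}\|B'_{pq}\|$. These factors are summable over $q$. Therefore
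\beq
\|B'\circ G\|\le\bar c\,\max_{p,q}\|B'_{I_p\cup I_q}\| ,
\label{eq_blocks}
\eeq
where the right-hand side involves principal submatrices.

For a fixed unit vector $v$ and given $r$, the variable $v^TB'v$ has the law of $\xi^TA\xi$, with $\xi$ uniform on the sphere. Equation~\eqref{eq_sphere} and $\tr A=0$ give $\E e^{t\xi^TA\xi}\le\exp(2t^2\|A\|_F^2/n^2)$ for $|t|\le n/(4\|A\|)$. Hence, for $x>0$,
\beq
\Prob\Big(|v^TB'v|>\frac{\bar c}{n}\big(\|A\|_F\sqrt x+\|A\|x\big)\ \Big|\ r\Big)\le2e^{-x}.
\eeq
There are at most $N^2$ pairs of nonempty sets $I_p,I_q$. For each pair, the norm in Eq.~\eqref{eq_blocks} is at most twice the maximum of $|v^TB'v|$ over a $1/4$-net with at most $9^{2\nu}$ points. A union bound and integration of the tail yield, with $\ell=\nu+\log N$,
\beq
\big(\E\|B'\circ G\|^2\big)^{1/2}\le\bar c\left(\sqrt{\frac\ell P}+\frac{\ell\log P}{P}\right).
\eeq
Since $\log N\log P/P\le\bar c\sqrt{\log N/P}$, this and Eq.~\eqref{eq_mean} give the upper bound in Eq.~\eqref{eq_octave}.

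\textit{Lower bound.}
Let $W$ be a set of $\nu$ indices whose eigenvalues lie in one octave. Then $G_{ij}\ge\sqrt{8/9}>0.94$ for $i,j\in W$. Given $r$, the second moments of a uniform frame are
\beq
\E B_{ii}'^{\,2}=\frac{2\|A\|_F^2}{n(n+2)},\qquad\E B_{ij}'^{\,2}=\frac{\|A\|_F^2}{(n-1)(n+2)}\quad(i\ne j).
\eeq
Both are at least $\|A\|_F^2/P^2$, and the entries of $B'$ have conditional mean zero. We bound $\|\hat M-\Imat\|$ from below by the length of one column restricted to $W$. With Eq.~\eqref{eq_frob}, this gives $\Acal^2\ge\frac89\,\nu/P$ for $P\ge36$. For $\nu=1$ the lower bound in Eq.~\eqref{eq_octave} follows.

For $\nu\ge2$, let $\alpha$ be the largest eigenvalue of $A$, let $e$ be a corresponding unit eigenvector, and put $u=U^Te$. Averaging over the rotations that fix $e$ gives
\beq
\E[B'\mid r,u]=\frac{\alpha}{n-1}\big(n\,uu^T-\Imat\big).
\eeq
Let $u_W$ be the restriction of $u$ to $W$, so that $\E|u_W|^2=\nu/n$. For $v=u_W/|u_W|$ we have $v^T(uu^T\circ G)v\ge0.94|u_W|^2$. It follows that
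\beq
\E\big[v^T(B'\circ G)v\mid r\big]\ge\frac{\alpha(0.94\nu-1)}{n-1}\ge0.44\,\frac{\alpha\nu}{P}.
\eeq
By interlacing, $\alpha\ge k_{(P-1)}-1$. The mean of $k_{(P-1)}$ equals that of the second largest $g_\mu^2$, which is at least $c\log P$. Together with Eq.~\eqref{eq_mean}, this gives $\Acal\ge c\,\nu\log P/P$ for large $P$. Combining the two lower bounds completes the proof. \qed

\end{document}
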